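# A Short Proof of Incremental Learning in Gaussian Multi-index Models, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental learning theorem of Bietti, Bruna and Pillaud-Vivien states that a two-timescale gradient flow learns a Gaussian multi-index model in time $O(d^{s^*-1}\vee\log d)$, where $s^*$ is the largest leap exponent. It also states that the flow passes within $O(d^{-1/2})$ of an explicit sequence of saddles. We derive the convergence and all the escape times from a single Lyapunov function, with no induction over the phases of learning and no analysis of eigenvector motion. The assertion about the saddles is false as stated: we give a quadratic counterexample with leap exponents $(1,2)$. For every other pair of exponents we prove it from one differential inequality. When the two exponents are consecutive integers, we assume that the link function is generic or has exponentially decaying Hermite coefficients.

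## 1. Introduction

### 1.1 Background

A multi-index function has the form $x\mapsto f(W_*^\top x)$, where $W_*\in\mathbb R^{d\times q}$ has orthonormal columns and $q$ is fixed while $d$ grows. For Gaussian inputs and $q=1$, the time that gradient methods need to find $W_*$ is governed by the first nonzero Hermite coefficient of $f$ [Dudeja and Hsu, 2018; Ben Arous et al., 2021]. For $q>1$, directions already found help to reveal new ones, and the relevant quantities are the *leap exponents* of Abbe et al. [2023].

Bietti, Bruna and Pillaud-Vivien [2023], cited below as [BBP], treated general link functions by fitting the link infinitely faster than the subspace. We revisit their main theorem, "Incremental Learning" [BBP, Section 3.4]. All comparisons refer to the arXiv version.

### 1.2 The two-timescale flow

Let $x\sim\mathcal N(0,I_d)$. Given $W\in\mathbb R^{d\times q}$ with orthonormal columns, the best predictor based on $W^\top x$ is a conditional expectation. Minimizing the remaining error amounts to maximizing
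$$L(W)=\big\|\,\mathbb E[f(W_*^\top x)\mid W^\top x]\,\big\|_{L^2}^2 .$$
As in [BBP], we study the Grassmannian gradient flow
$$\dot W=(I-WW^\top)\nabla L(W),\qquad W_0\text{ uniformly distributed},\tag{1}$$
through the overlap matrix $G=W_*^\top WW^\top W_*$. Its eigenvalues are $1\ge\mu_1\ge\dots\ge\mu_q\ge0$.

### 1.3 Main Results

The link $f$ determines exponents $\tilde s_1<\dots<\tilde s_{\tilde K}=s^*$ and nested orthogonal projectors $P_1,\dots,P_{\tilde K}=I$, of ranks $p_1<\dots<p_{\tilde K}=q$. They are defined in Section 3.1.

**Theorem (informal version of Theorem 3.2).** *With high probability, $p_k$ eigenvalues of $G_t$ are close to $1$ after time $O(d^{\tilde s_k-1}\vee\log d)$, and $W_t\to W_*$. Unless $(\tilde s_k,\tilde s_{k+1})=(1,2)$, the trajectory passes within $d^{-1/2}$ of $P_k$. For consecutive exponents, this last statement uses an extra hypothesis on $f$, which holds for all polynomials and on an open dense set of links.*

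The time bounds come from one observation. As long as $\mu_{p_k}<1-\eta$, the function
$$\Phi(G)=\sum_{j=1}^q\int_{\mu_j}^1\frac{dx}{x^{\tilde s_k}(1-x+\eta)}$$
decreases at a rate bounded below by a constant depending only on $f$. This holds whatever the eigenvectors of $G$ are.

The proof in [BBP] is an induction over the leaps that compares the eigenspaces of $G_t$ with the leap subspaces. It uses quantitative stability estimates for the intrinsic dimension, an explicit change-of-basis formula for Hermite polynomials, and a classification of all critical points. None of these is needed here.

The excluded pair of exponents has to be excluded.

**Theorem (informal version of Theorem 4.1).** *There is a quadratic link on $\mathbb R^2$ with exponents $(1,2)$ for which, with high probability, $G_t$ stays at distance $\gtrsim d^{-1/3}$ from $P_1$ at all times.*

Thus we recover the convergence statement and the escape times of [BBP] in full. The statement about the saddles cannot be recovered in full. We prove or refute it in all but one case, which remains open: consecutive exponents other than $(1,2)$, for a link that fails our extra hypothesis.

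### 1.4 Further Related Works

The setting, the leap decomposition, the equation for $G$ and the monotonicity of its eigenvalues are due to [BBP]. So is the idea of assigning a Hermite term to the smallest eigenvalue that it involves. We rederive everything we use. We know of no other proof of their theorem. Bruna and Hsu [2025] survey the area, and Şimşek et al. [2025] analyze a different flow for sums of ridge functions.

For $q=1$, our Lyapunov argument reduces to the usual separation of variables in the scalar overlap equation. Lemma 3.1(ii) is related to the variational description of leap exponents in Damian et al. [2025]. Fractional linear substitutions, which we use in Sections 3.3 and 4, are classical for matrix Riccati equations. Such equations are central to the analysis of quadratic networks in Ben Arous et al. [2025]. Li et al. [2026] study a target with exponents $1$ and $2$ under a different algorithm.

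### 1.5 Roadmap

Section 2 derives the equations of motion. Section 3 states and proves the theorem, and Section 4 gives the counterexample. The appendices prove four auxiliary lemmas.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices, and $\mathcal C_q=\{G:0\preceq G\preceq I_q\}$. For $\beta\in\mathbb N^q$, we set $|\beta|=\sum_j\beta_j$, $|\beta|_{>m}=\sum_{j>m}\beta_j$ and $\mu^\beta=\prod_j\mu_j^{\beta_j}$. Constants such as $C_f$ and $C_{f,\delta}$ depend only on $q$ and their subscripts, and may change from line to line.

## 2. Preliminaries

### 2.1 Loss representation

Let $h_n$ be the orthonormal Hermite polynomials. The map $h_n(v\cdot x)\mapsto v^{\otimes n}$, for unit vectors $v$, extends to an isometry from the $n$-th Hermite space onto the symmetric $n$-tensors. Let $T_n$ be the image of the degree-$n$ part of $f$. We write $f\in H^s$ if $\sum_n n^s\|T_n\|^2<\infty$.

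Put $M=W_*^\top W$, so that $G=MM^\top$. By Mehler's formula, conditioning on $W^\top x$ acts on $n$-tensors as $(M^\top)^{\otimes n}$. Hence
$$L(W)=\ell(G)=\sum_n\ell_n(G),\qquad \ell_n(G)=\langle T_n,G^{\otimes n}T_n\rangle .$$
The gradient of $\ell$ is the symmetric matrix $N=\sum_nN_n(G)$, where
$$a^\top N_n(G)\,a=n\,\langle T_n,(aa^\top\otimes G^{\otimes(n-1)})T_n\rangle.\tag{2}$$
In particular, $0\preceq G'\preceq G$ implies $0\preceq N_n(G')\preceq N_n(G)$.

We always assume $f\in H^1$, so the series for $N$ converges uniformly on $\mathcal C_q$. Our statements apply to every solution of (1). The solution is unique if $f\in H^2$.

### 2.2 Spectral summary statistics

By the chain rule, $\dot W=2(I-WW^\top)W_*NM$. Therefore
$$\dot G=2(I-G)NG+2GN(I-G),\tag{3}$$
$$\tfrac{d}{dt}\ell(G)=\|\dot W\|_F^2=4\operatorname{tr}\big(GN(I-G)N\big).\tag{4}$$

For an orthonormal basis $V=(v_1,\dots,v_q)$, let $\alpha_\beta(V)$ be the coefficient of $\prod_jh_{\beta_j}(v_j\cdot x)$ in $f$. If $Gv_j=\mu_jv_j$ for all $j$, then $\ell(G)=\sum_\beta\alpha_\beta(V)^2\mu^\beta$. Differentiating in $\mu_j$ gives
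$$r_j:=\mu_j\,v_j^\top Nv_j=\sum_\beta\beta_j\,\alpha_\beta(V)^2\mu^\beta\ \ge 0.\tag{5}$$

For $\phi$ of class $C^1$ near the spectrum of $G$, we have $\frac d{dt}\operatorname{tr}\phi(G)=\operatorname{tr}(\phi'(G)\dot G)$. This is clear for polynomials and follows in general by approximation. With (3), it becomes
$$\frac d{dt}\sum_j\phi(\mu_j)=4\sum_j\phi'(\mu_j)(1-\mu_j)\,r_j.\tag{6}$$
It follows that *each $\mu_j(t)$ is nondecreasing*. Indeed, suppose that $\mu_j(t')<\mu_j(t)$ with $t<t'$. A smooth nondecreasing $\phi$ equal to $0$ below $\mu_j(t')$ and to $1$ above $\mu_j(t)$ would then contradict (6).

### 2.3 Initialization

**Lemma 2.1.** *For $d>q$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mu_q(0)\ge\frac{\delta^2}{5q^4d}\qquad\text{and}\qquad\operatorname{tr}G_0\le\frac{2q^2}{\delta d}.\tag{7}$$

The proof is in Appendix A. The proof of the main theorem is deterministic on the event (7).

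## 3. Description of the dynamics

### 3.1 Leaps and the main theorem

The *support* of $g\in H^1$ is the subspace $\{a:\partial_ag=0\}^\perp$. As in [BBP], we assume that $f$ has support $\mathbb R^q$, that is, intrinsic dimension $q$.

For a subspace $U\subsetneq\mathbb R^q$, expand $f$ in a Hermite basis adapted to $U\oplus U^\perp$. Let $f^{U,i}$ be the sum of the terms of degree $i$ in the variables of $U^\perp$. It corresponds to the components of the $T_n$ with exactly $i$ slots in $U^\perp$, so it does not depend on the adapted basis. The *relative information exponent* is
$$s(f;U)=\min\{i\ge1:f^{U,i}\neq0\}.$$

Starting from $E_0=\{0\}$, and as long as $E_{j-1}\ne\mathbb R^q$, define
$$s_j=s(f;E_{j-1}),\qquad f_j=\sum_{i\le s_j}f^{E_{j-1},i},\qquad E_j=\text{support of }f_j .$$
The $s_j$ are the leap exponents. Let $\tilde s_1<\dots<\tilde s_{\tilde K}=s^*$ be the distinct values of their running maximum. Let $\tilde E_k$ be the last $E_j$ such that $s_1,\dots,s_j\le\tilde s_k$, with dimension $p_k$ and orthogonal projector $P_k$. These are the regrouped subspaces $\tilde W_k$ of [BBP]. By construction, $s(f;\tilde E_k)=\tilde s_{k+1}$ for $k<\tilde K$.

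**Lemma 3.1.**

1. *The subspaces $E_j$ increase strictly, so the construction ends at $\mathbb R^q$.*
2. *Every subspace $U$ with $\dim U<p_k$ satisfies $s(f;U)\le\tilde s_k$.*

We refer to these as (i) and (ii), and prove them in Appendix A.

For $k<\tilde K$, the matrix $P_k$ is a saddle. Since $\tilde s_{k+1}\ge2$, formula (2) gives $N(P_k)(I-P_k)=0$, so $P_k$ is critical by (4). Moreover, for $0<x<1$,
$$\ell((1-x)P_k)<\ell(P_k)<\ell(P_k+x(I-P_k)).$$

We borrow two terms from [BBP].

- The link is *tempered* if $\sum_nR^n\|T_n\|^2<\infty$ for some $R>1$. Polynomials are tempered.
- The link is *generic* if $\mathbb E[f(z)\mid v\cdot z]$, with $z\sim\mathcal N(0,I_q)$, is nonconstant for every unit vector $v$.

Generic links form an open subset of each $H^s$, by compactness of the sphere. They are dense because any polynomial becomes generic after adding a small multiple of $\sum_ih_{2n}(z_i)$, with $2n$ larger than its degree.

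**Theorem 3.2 (Incremental learning).** *Let $f\in H^1$, $d>q$ and $\delta\in(0,1)$. For a suitable constant $C_f$, set*
$$\tau_k(\eta)=C_f\big[\Theta_{\tilde s_k}+\log(1/\eta)\big],\qquad \Theta_s=\begin{cases}(d/\delta^2)^{s-1},&s\ge2,\\ \log(d/\delta),&s=1.\end{cases}$$
*With probability at least $1-\delta$, the following statements hold.*

**(a)** *For all $k\le\tilde K$, $\eta\in(0,\frac12]$ and $t\ge\tau_k(\eta)$, we have $\mu_{p_k}(t)\ge1-\eta$. In particular, $W_t\to W_*$ in the Grassmannian, and*
$$\|W_tW_t^\top-W_*W_*^\top\|^2\le\eta\qquad\text{for all }t\ge\tau_{\tilde K}(\eta).$$

**(b)** *Let $f\in H^{s^*}$, $k<\tilde K$ and $(\tilde s_k,\tilde s_{k+1})\ne(1,2)$. If $\tilde s_{k+1}=\tilde s_k+1$, assume also that $f$ is generic or tempered. Then, for $d\ge d_0(f,\delta)$,*
$$\|G_t-P_k\|\le d^{-1/2}\qquad\text{at time }t=\tau_k(1/d).$$

**Remark 3.3 (Comparison with [BBP]).** After time $\tau_k(1/2)$, the flow stays at distance at least $1/2$ from $P_{k-1}$, where $P_0=0$. This is the $k$-th escape time as defined in the proof of [BBP]. The dependence on $d$, $\delta$ and $\eta$ is theirs. For exponent $1$, our bound takes their form $(C_f+\log\frac1\delta)(\log d+\log\frac1\eta)$ once $\log d\ge C_f$. Their theorem assumes $f\in H^{s^*+q}$.

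A lower bound on $d$ in (b) is unavoidable if the radius is to be independent of $\delta$. For fixed $d$, the flow starts near $W_*$ with positive probability and then stays there.

### 3.2 Escape times: proof of Theorem 3.2(a)

Fix $k$ and $\eta$, and write $s=\tilde s_k$ and $p=p_k$. Define
$$c=\min_{0\le m<p}\ \min_{V\in O_q}\ \sum_{\beta:\ 1\le|\beta|_{>m}\le s}2^{-|\beta|}\alpha_\beta(V)^2 .$$
Each sum converges uniformly and is therefore continuous in $V$. It is positive by Lemma 3.1(ii), applied to $U=\operatorname{span}(v_1,\dots,v_m)$. By compactness $c>0$, and $c$ depends only on $f$ and $k$.

Since $\mu_q(t)\ge\mu_q(0)>0$, the function
$$\Phi(G)=\sum_j\int_{\mu_j}^1\frac{dx}{x^s(1-x+\eta)}\ \ge0$$
is finite along the flow. Consider a time at which $\mu_p<1-\eta$. Let $m<p$ be the number of eigenvalues that are at least $1-\eta$. By (6),
$$-\frac d{dt}\Phi(G)=4\sum_j\frac{1-\mu_j}{1-\mu_j+\eta}\,\frac{r_j}{\mu_j^s}\ \ge\ 2\sum_{j>m}\frac{r_j}{\mu_j^s}.$$

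Take any $\beta$ with $1\le|\beta|_{>m}\le s$, and let $j>m$ be the last index with $\beta_j>0$. The eigenvalues are ordered and the first $m$ are at least $1/2$, so $\mu^\beta\ge2^{-|\beta|}\mu_j^s$. By (5), this $\beta$ contributes at least $2^{-|\beta|}\alpha_\beta(V)^2$ to $r_j/\mu_j^s$. Summing over $\beta$ gives
$$\frac d{dt}\Phi(G)\le-2c\qquad\text{whenever }\mu_p<1-\eta .$$

Hence $\mu_p$ reaches $1-\eta$ by time $\Phi(G_0)/(2c)$, and it does not decrease afterwards. Splitting the integrals at $1/2$ and using (7),
$$\Phi(G_0)\le2q\int_{\mu_q(0)}^1\frac{dx}{x^s}+2^sq\log\frac1\eta\le C_f\big[\Theta_s+\log(1/\eta)\big].$$
This proves the first claim. For the others, take $k=\tilde K$. The norm $\|WW^\top-W_*W_*^\top\|$ is the sine of the largest principal angle, so its square equals $1-\mu_q$. ∎

### 3.3 Visiting the saddles: proof of Theorem 3.2(b)

Write $P=P_k$, $Q=I-P$, $p=p_k$ and $\sigma=\tilde s_{k+1}$. The hypothesis gives $\sigma\ge3$. Part (a) shows that $p$ eigenvalues grow, and it remains to show that nothing grows in the range of $Q$.

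For $\varepsilon\in(0,\frac12]$, we measure this growth by
$$y=\operatorname{tr}(QY),\qquad Y=G\big(I-(1-\varepsilon)G\big)^{-1}.$$
The eigenvalues of $Y$ are $\mu_j/(1-\mu_j+\varepsilon\mu_j)$. Thus $y$ gives an extra weight of order $1/\varepsilon$ to directions that have already been learnt. The next two lemmas are proved in Appendix B.

**Lemma 3.4 (Transverse growth).** *If $\sigma\ge3$ and $f\in H^\sigma$, then*
$$\dot y\le C_f\,\varepsilon\,y^{\sigma-1}+C_{f,\varepsilon}\,y^{\sigma/2}\sqrt{\operatorname{tr}\dot G}.$$

**Lemma 3.5 (Growth occurs in bursts).** *The quantity $D(\tau)=\int_0^\tau\sqrt{\operatorname{tr}\dot G_t}\,dt$ is at most $\sqrt{q\tau}$. If $f$ is generic or tempered, then $D(\tau)=o(\sqrt\tau)$ as $\tau\to\infty$, uniformly in $d$ and in the trajectory.*

Let $\tau=\tau_k(1/d)$, so that $\tau\le C_{f,\delta}\,d^{\sigma-2}$. If $\sigma\ge\tilde s_k+2$, then in fact $\tau=o(d^{\sigma-2})$. Otherwise $f$ is generic or tempered. In either case, Lemma 3.5 gives $D(\tau)=o(d^{\sigma/2-1})$ as $d\to\infty$.

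Put $b=8q^2/\delta$. For large $d$, (7) gives $y_0\le2\operatorname{tr}G_0\le b/(2d)$. If $t\le\tau$ and $y\le b/d$ on $[0,t]$, then Lemma 3.4 yields
$$y_t-y_0\le C_f\,\varepsilon\,(b/d)^{\sigma-1}\tau+C_{f,\varepsilon}\,(b/d)^{\sigma/2}D(\tau)\le\frac{C_{f,\delta}\,\varepsilon+o(1)}d .$$
Fix $\varepsilon\le1/(32b)$ such that $C_{f,\delta}\,\varepsilon\le b/4$. For large $d$ we obtain $y_t<b/d$. By continuity, $y\le b/d$ on all of $[0,\tau]$.

At time $\tau$, part (a) gives $\mu_p\ge1-1/d$. The min-max principle gives $\mu_{p+1}\le\operatorname{tr}(QG)\le y\le b/d$. So the projector $P'$ onto the top $p$ eigenvectors satisfies $\|G_\tau-P'\|\le b/d$.

For $d\ge1/\varepsilon$, the top $p$ eigenvalues of $Y$ are at least $1/(4\varepsilon)$, so $P'\preceq4\varepsilon Y$. Since $P$ and $P'$ have the same rank,
$$\|P'-P\|_F^2=2\operatorname{tr}(QP')\le8\varepsilon y\le\frac1{4d}.$$
Therefore $\|G_\tau-P\|\le b/d+\frac12d^{-1/2}\le d^{-1/2}$ for large $d$. ∎

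## 4. A failure case: the exponents $(1,2)$

For an integer $\nu\ge3$, let
$$f(z_1,z_2)=h_1(z_1)+h_2(z_1)+B\,h_2(z_2),\qquad B=12(\nu-1).$$
This link is generic and tempered. It has $(\tilde s_1,\tilde s_2)=(1,2)$ and $P_1=e_1e_1^\top$. The linear term first attracts the flow to $e_1$. The quadratic terms then rotate the learnt direction towards $e_2$, at an exponential rate that increases with $B$.

**Theorem 4.1 (A missed saddle).** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $d$, with probability at least $1-\delta$,*
$$\inf_{t\ge0}\|G_t-P_1\|\ge c\,d^{-1/\nu}.$$

Taking $\nu=3$ contradicts the radius $C_fd^{-1/2}$ asserted in [BBP]. Since $\nu$ is arbitrary, no other fixed positive exponent can replace $1/2$.

*Proof.* With $T_2=\operatorname{diag}(1,B)$, we have $\ell(G)=G_{11}+\operatorname{tr}(T_2GT_2G)$ and $N=e_1e_1^\top+2T_2GT_2$. In particular,
$$N_{12}=2BG_{12},\qquad\operatorname{tr}(GN)\le2\ell(G),\qquad\ell(P_1)=2 .$$
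For $d\ge4$, almost surely $0\prec G_0\prec I$ and $(G_0)_{12}\ne0$. Put $\Delta=\det(I-G)$ and $Y=G(I-G)^{-1}$. Equation (3) gives
$$-\tfrac d{dt}\log\Delta=4\operatorname{tr}(GN)\le8\ell(G),\qquad\dot Y=2(YN+NY).\tag{8}$$
Hence $\Delta$ stays positive, and
$$\tfrac d{dt}\log\det Y=4\operatorname{tr}N,\qquad\dot Y_{12}=2Y_{12}\operatorname{tr}N+2N_{12}\operatorname{tr}Y.$$
Since $Y_{12}=G_{12}/\Delta$, the ratio
$$J=\frac{Y_{12}^2}{\det Y}=\frac{G_{12}^2}{\Delta\det G}$$
satisfies
$$\tfrac d{dt}\log J=8B\,\Delta\operatorname{tr}Y=8B\big[\mu_1(1-\mu_2)+\mu_2(1-\mu_1)\big]\ge0.\tag{9}$$

Choose $\rho_0\in(0,\frac14)$ such that $\ell\le3$ within distance $\rho_0$ of $P_1$. Suppose that $\Delta_0\ge\frac14$ and that $\rho:=\|G_t-P_1\|\le\rho_0$ at some time $t$. Then $\Delta_t\le\rho$, so $\Delta_{t_1}=\frac14$ for some $t_1<t$.

On $[t_1,t]$, monotonicity gives $\mu_1\ge\frac12\ge\mu_2$ and $\ell\le3$. By (8) and (9), on this interval
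$$\tfrac d{dt}\log(J\Delta^{\nu-1})\ge2B-24(\nu-1)=0 .$$
We also have $J_{t_1}\ge J_0$ and $\det G_t\ge\mu_2(0)/2$. Therefore
$$\rho^\nu\ge(G_t)_{12}^2\,\Delta_t^{\nu-2}=J_t\,\Delta_t^{\nu-1}\det G_t\ge4^{-\nu}J_0\,\mu_2(0).$$

As $d\to\infty$, the matrix $dG_0$ converges in law to $Z_1Z_1^\top$, where $Z_1$ is a $2\times2$ standard Gaussian matrix (see (10) below). So $\Delta_0\to1$ in probability, and $dJ_0\mu_2(0)$ converges in law to an almost surely positive variable. The theorem follows. ∎

**Remark 4.2 (The gap in the earlier argument).** The proof of the lemma "Correlation Upper bound" in [BBP, Appendix D.2] identifies $\|QG\|$ with $\|QGQ\|$. For a rank-one projector $G$, the first is the square root of the second. This step is used for every saddle, so that argument does not settle the case left open by Theorem 3.2(b) either.

## 5. Conclusions

**Summary.** The time complexity of the flow rests on two facts. The rates (5) are sums of nonnegative terms, and every subspace of dimension less than $p_k$ has relative exponent at most $\tilde s_k$. Compactness makes the second fact uniform over subspaces, which is why the eigenvectors need not be followed.

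**Limitations and Future Work.** The constant $C_f$ is not explicit. We do not know whether Theorem 3.2(b) holds when $\tilde s_{k+1}=\tilde s_k+1\ge3$ and $f$ is neither generic nor tempered. That hypothesis enters only through Lemma 3.5.

## Appendix A. Initialization and leaps

### A.1 Proof of Lemma 2.1

Realize $W_0$ as $Z(Z^\top Z)^{-1/2}$, where $Z$ is a $d\times q$ standard Gaussian matrix. The matrices $Z_1=W_*^\top Z$ and $Z_2=(I-W_*W_*^\top)Z$ are independent, and
$$G_0=Z_1(Z^\top Z)^{-1}Z_1^\top,\qquad G_0^{-1}=I+Z_1^{-\top}Z_2^\top Z_2Z_1^{-1}.\tag{10}$$

The norm of the $i$-th row of $Z_1^{-1}$ is the reciprocal of the distance from the $i$-th column of $Z_1$ to the span of the others. That distance is distributed as $|\mathcal N(0,1)|$. A union bound gives $\mathbb P(\|Z_1^{-1}\|_F>x)\le q^{3/2}/x$. Conditioning on $Z_2$ and using $\mathbb E\|Z_2\|_F\le\sqrt{qd}$, we get
$$\mathbb P\big(\|Z_2\|_F\|Z_1^{-1}\|_F>x\big)\le q^2\sqrt d/x .$$
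With $x=2q^2\sqrt d/\delta$, this shows that $1/\mu_q(0)\le1+x^2\le5q^4d/\delta^2$ with probability at least $1-\delta/2$.

Finally, $\mathbb E\operatorname{tr}G_0=q^2/d$. Markov's inequality gives the second bound with probability at least $1-\delta/2$. ∎

### A.2 Proof of Lemma 3.1

(i) Suppose that $E_0\subset\dots\subset E_{j-1}$, and expand $f$ in a basis adapted to this chain. For $i<j$, the function $f_i$ depends only on the variables of $E_{j-1}$, so all its terms occur in $f_j$. Thus $f_i$ is the part of $f_j$ of degree at most $s_i$ in $E_{i-1}^\perp$.

Let $\partial_af_j=0$. If $a\perp E_{i-1}$, then $\partial_a$ lowers the degree in $E_{i-1}^\perp$ by exactly one. Hence $\partial_af_i=0$, which means that $a\perp E_i$. By induction on $i$, we get $a\perp E_{j-1}$. So $E_{j-1}\subset E_j$. The inclusion is strict because $f_j$ has a nonzero term of positive degree in $E_{j-1}^\perp$.

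(ii) Suppose that $s(f;U)>\tilde s_k$. Assume that $E_{j-1}\subset U$ and $s_j\le\tilde s_k$, and use a basis adapted to both subspaces. Each term of $f_j$ has degree at most $\tilde s_k$ in $E_{j-1}^\perp$, hence also in $U^\perp$. Since $s(f;U)>\tilde s_k$, its degree in $U^\perp$ is zero. So $E_j\subset U$. By induction $\tilde E_k\subset U$, and therefore $\dim U\ge p_k$. ∎

## Appendix B. Control of the transverse directions

### B.1 Proof of Lemma 3.4

**Step 1: the gradient in the range of $Q$.** We claim that, for all $G\in\mathcal C_q$,
$$\operatorname{tr}(QN_n(G))\le n^\sigma\|T_n\|^2\,\big(\operatorname{tr}(QG)\big)^{\sigma-1}.\tag{11}$$
By (2), the left side equals $n\|(Q\otimes(G^{1/2})^{\otimes(n-1)})T_n\|^2$.

Insert $I=P+Q$ in the last $n-1$ slots of $(Q\otimes I^{\otimes(n-1)})T_n$. Since $s(f;\tilde E_k)=\sigma$, every nonzero term has a factor $Q$ in at least $\sigma-1$ of these slots. Group the terms according to the positions of the first $\sigma-1$ such factors. This gives at most $n^{\sigma-1}$ mutually orthogonal tensors.

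Applying $G^{1/2}$ in the last $n-1$ slots multiplies the norm of each of them by at most $\|G^{1/2}Q\|^{\sigma-1}$. Now (11) follows from the Cauchy–Schwarz inequality and $\|G^{1/2}Q\|^2\le\operatorname{tr}(QG)$.

**Step 2: the equation for $Y$.** With $S=(I-(1-\varepsilon)G)^{-1}$, we have $\dot Y=S\dot GS$ and $S(I-G)=I-\varepsilon Y$. So (3) reads
$$\dot Y=\mathcal R(N),\qquad\text{where }\ \mathcal R(X)=2(YX+XY)-4\varepsilon YXY .$$
The map $\mathcal R$ is linear. For $X\succeq0$, it satisfies the two bounds
$$\operatorname{tr}(Q\mathcal R(X))\le\varepsilon^{-1}\operatorname{tr}(QX),\tag{12}$$
$$\operatorname{tr}(Q\mathcal R(X))\le4\sqrt{y\,\operatorname{tr}(YX)\,\operatorname{tr}(QX)}.\tag{13}$$
The first follows from the identity $\varepsilon\mathcal R(X)=X-(I-2\varepsilon Y)X(I-2\varepsilon Y)$. For the second, drop the term $-4\varepsilon YXY$ and use
$$\operatorname{tr}(QYXQ)\le\|QY^{1/2}\|_F\,\|Y^{1/2}X^{1/2}\|_F\,\|X^{1/2}Q\|_F .$$

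**Step 3: splitting the gradient.** Fix a time, and let $m$ be the number of eigenvalues of $G$ that are at least $1-\varepsilon$. Obtain $G^+$ from $G$ by setting the other eigenvalues to zero. Comparing eigenvalues gives
$$G\preceq Y\preceq G/\varepsilon,\qquad G^+\preceq2\varepsilon Y .$$
Choose $n_0=n_0(f,\varepsilon)$ with $\sum_{n>n_0}n^\sigma\|T_n\|^2\le\varepsilon^2$. Write $N=N^++N^-$, where
$$N^+=\sum_{n\le n_0}N_n(G^+)+\sum_{n>n_0}N_n(G),\qquad N^-=\sum_{n\le n_0}\big(N_n(G)-N_n(G^+)\big).$$
Both matrices are positive semidefinite by (2).

By (11) and $\sigma\ge3$,
$$\operatorname{tr}(QN^+)\le C_f(2\varepsilon y)^{\sigma-1}+\varepsilon^2y^{\sigma-1}\le C_f\,\varepsilon^2y^{\sigma-1}.$$
So by (12), $N^+$ contributes at most $C_f\,\varepsilon\,y^{\sigma-1}$ to $\dot y$.

For $N^-$, we use $G\succeq G^+$ and Euler's identity $\operatorname{tr}(GN_n(G))=n\ell_n(G)$. They give
$$\operatorname{tr}(GN^-)\le n_0\big(\ell(G)-\ell(G^+)\big)=n_0\sum_{|\beta|_{>m}\ge1}\alpha_\beta(V)^2\mu^\beta\le n_0\sum_{j>m}r_j\le\frac{n_0}{4\varepsilon}\operatorname{tr}\dot G,$$
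where the last step is (6) with $\phi(x)=x$. Hence $\operatorname{tr}(YN^-)\le C_{f,\varepsilon}\operatorname{tr}\dot G$.

Also, $\operatorname{tr}(QN^-)\le\operatorname{tr}(QN)\le C_fy^{\sigma-1}$ by (11). So by (13), $N^-$ contributes at most $C_{f,\varepsilon}\,y^{\sigma/2}\sqrt{\operatorname{tr}\dot G}$ to $\dot y$. ∎

### B.2 Proof of Lemma 3.5

Since $\operatorname{tr}G_t$ is nondecreasing and at most $q$, the Cauchy–Schwarz inequality gives $D(\tau)\le\sqrt{q\tau}$.

**Generic links.** Fix $\kappa\in(0,\frac12)$, and let $A$ be the set of times at which some eigenvalue $\mu_j$ lies in $[\kappa,1-\kappa]$. On $A$, equations (5) and (6) give
$$\operatorname{tr}\dot G\ge4\kappa\,r_j\ge4\kappa\min_{|v|=1}\sum_{n\ge1}\kappa^n\langle T_n,v^{\otimes n}\rangle^2=:c_\kappa .$$
The constant $c_\kappa$ is positive by genericity and compactness. Hence $A$ contributes at most $q/\sqrt{c_\kappa}$ to $D(\tau)$.

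By monotonicity, the complement of $A$ is a finite union of intervals, over which each eigenvalue gains at most $2\kappa$ in total. Applying Cauchy–Schwarz there gives
$$D(\tau)\le q/\sqrt{c_\kappa}+\sqrt{2q\kappa\tau}.$$
Since $\kappa$ is arbitrary, the claim follows.

**Tempered links.** We use the gradient inequality of Łojasiewicz [1963]: *if $F$ is real analytic near $x_0$, then there are $c>0$ and $\theta\in(0,1)$ such that $\|\nabla F\|\ge c\,|F-F(x_0)|^\theta$ near $x_0$.*

The series for $\ell$ converges uniformly on complex matrices of norm at most $R$, so $L$ is real analytic. Let $g=\|\dot W\|_F$ be the norm of its Grassmannian gradient. Take $d=2q$ and cover the Grassmannian by finitely many neighborhoods on which the inequality holds. We obtain $c>0$, $\theta\in(0,1)$ and a finite set $\Lambda\subset\mathbb R$ such that
$$g\ge c\,\operatorname{dist}(\ell,\Lambda)^\theta .$$
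By (4), both sides depend only on $G$, and every $G\in\mathcal C_q$ occurs when $d=2q$. So the same inequality holds for every $d$.

Choose $a\in(\frac12,1)$ with $\theta(2-a)<1$. Since $\frac d{dt}\ell=g^2$, the substitution $x=\ell(G_t)$ gives
$$\int_0^\infty g^a\,dt\le c^{a-2}\int_0^{\ell(I)}\operatorname{dist}(x,\Lambda)^{-\theta(2-a)}\,dx\le C_f .$$
Finally, $\operatorname{tr}\dot G=2\operatorname{tr}(\dot MM^\top)\le2\sqrt q\,g$. Hölder's inequality then yields $D(\tau)\le C_f\,\tau^{1-1/(2a)}=o(\sqrt\tau)$. ∎
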